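# The Price of Going Beyond Tsybakov: Minimax Rates under Model Margin Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Model Margin (MM) noise* condition of Mohri and Zhong (2025) is weaker than Tsybakov noise, yet it gives $\mathcal H$-consistency bounds with the same exponents. We determine what it allows a learning algorithm to achieve. For every nontrivial binary VC class, we find the minimax excess error under MM noise without ties, up to factors that depend only on the noise exponent $\alpha$. The answer is governed by a new parameter, the *radius entropy*, which the VC dimension and the star number do not determine.

A dichotomy follows. For some classes, MM noise implies Tsybakov noise on the region where hypotheses disagree, and the rate is $n^{-1/(2-\alpha)}$. For all others, the rate is $(\log n/n)^{1/(2-\alpha)}$. For these classes active learning saves at most a logarithmic factor, whereas under Tsybakov noise it always saves a polynomial one. The main tool is a packing theorem: the worst-case entropy of a class at the scale of its radius controls its entropy at every smaller scale.

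## 1 Introduction

Low-noise conditions play two roles in classification. They sharpen the conversion of surrogate error into zero-one error (Bartlett, Jordan, and McAuliffe 2006), and they reduce the number of examples needed to learn (Mammen and Tsybakov 1999; Tsybakov 2004). The Tsybakov condition does both by bounding the probability that the two labels are nearly equally likely.

Mohri and Zhong (2025) showed that less is needed for the first role. Their MM noise condition bounds this probability separately on the set where each hypothesis $h\in\mathcal H$ differs from the Bayes classifier. When $\mathcal H$ has no approximation error, they recover the exponents that Mao, Mohri, and Zhong (2025) obtained under Tsybakov noise.

It is natural to try to extend this to learning guarantees. Hanneke, Wang, and Xu (2026) recently proved that the optimal rate under Tsybakov noise is $(d/n)^{1/(2-\alpha)}$ for $n$ examples and VC dimension $d$. Does MM noise suffice for that rate? We show that it never does, unless the class is one for which MM noise already implies Tsybakov noise wherever hypotheses disagree.

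**Our contributions.**

- **Radius entropy.** Section 4.1 introduces the radius entropy $\Lambda$ and a fractional cover number $\tau$. MM noise is strictly weaker than Tsybakov noise on the disagreement region exactly when $\tau=\infty$ (Theorem 4).
- **Key property.** At a fraction $\rho$ of the radius, the local entropy of $\mathcal H$ is $O(\Lambda\log(2/\rho))$ (Theorem 6). This bound is sharp.
- **Minimax bounds under MM noise.** We prove matching lower and upper bounds for every class and every sample size (Theorem 7). They yield the dichotomy (Corollary 10). For active learning, the gap between the two conditions is polynomial (Theorem 11).
- **Applications.** Section 6 gives a lower bound for surrogate losses and computes several examples. For instance, planar linear classifiers with a fixed offset have different rates under $\ell_1$ and $\ell_2$ constraints.

**Relation to prior work.** Without ties, the key lemma of Mohri and Zhong (2025) is a Bernstein condition. The results of Massart and Nédélec (2006) then place the minimax rate between $(d/n)^{1/(2-\alpha)}$ and $(d\log(2n/d)/n)^{1/(2-\alpha)}$. Under Tsybakov noise, the lower end is always correct. Under MM noise, both ends and intermediate rates occur, and we identify the rate of each class.

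## 2 Related work

**$\mathcal H$-consistency bounds.** Awasthi, Mao, Mohri, and Zhong (2022) introduced bounds that compare target and surrogate estimation errors within a fixed hypothesis set. The low-noise versions cited above hold for each distribution and each hypothesis. They do not say how small either error can be made from a sample.

**Minimax rates.** Under bounded noise, Massart and Nédélec (2006) showed that a logarithmic factor is necessary for classes containing all sparse sets. Zhivotovskiy and Hanneke (2016) gave upper and lower bounds in terms of local entropy. Our lower bound uses Fano's inequality as these works do. Their constructions, however, examine only a neighborhood of the target, while MM noise constrains every hypothesis in the class. Our upper bound borrows the division of the input space by noise level from Hanneke, Wang, and Xu (2026). It also uses the offset processes of Liang, Rakhlin, and Sridharan (2015) and Zhivotovskiy and Hanneke (2016).

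**Active learning.** Hanneke and Yang (2015) separated Tsybakov noise from the Bernstein condition using the *star number*. This is the largest size of a set of points on which some hypothesis can be changed at each single point while staying in the class. Theorem 11 adapts their argument. The star number does not decide our question: affine halfspaces in the plane have infinite star number but $\tau\le2$.

**Packing bounds.** Haussler (1995) bounded packing numbers using the VC dimension. Later refinements use the number of small traces or the capacity of the class (Ezra 2014; Mustafa 2015; Kupavskii and Zhivotovskiy 2017). Like those proofs, ours uses random sampling. It also uses the planting method (Achlioptas and Coja-Oghlan 2008; Mossel, Niles-Weed, Sun, and Zadik 2022).

**This work: entropy at the scale of the radius.** Under MM noise, a packing gives a strong lower bound when its separation is comparable to the radius of the whole class on the noisy region. An upper bound must also handle finer packings. We close this gap by turning any fine packing into a coarse packing under a different measure.

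## 3 Preliminaries

**Learning setup and notation.** Let $\mathcal H$ be a set of measurable classifiers $h\colon\mathcal X\to\{-1,+1\}$ with $|\mathcal H|\ge3$ and VC dimension $d<\infty$. Scoring functions are identified with their signs. To avoid measurability questions, we take $\mathcal H$ countable and points of $\mathcal X$ measurable. The *disagreement region* $\mathrm{DIS}$ is the set of points at which two hypotheses differ.

A distribution $\mathcal D$ has marginal $P$, Bayes classifier $h^*$, and minimal margin $\gamma(x)=|\mathbb E[Y\mid X=x]|$. The model margin and the excess error of a classifier $f$ are
$$\mu(f,x)=\gamma(x)1_{f(x)\ne h^*(x)},\qquad \Delta\mathcal E(f)=\mathbb E[\mu(f,X)].$$
Logarithms are natural, and $C$ denotes a universal constant that may change between occurrences.

**Noise conditions.** Fix $\alpha\in(0,1)$ and $B\ge1$, and put
$$\kappa=\frac{\alpha}{1-\alpha},\qquad r(t)=\min\{1,Bt^\kappa\}.$$
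Tsybakov noise requires $P(\gamma\le t)\le Bt^\kappa$ for all $t>0$. MM noise requires $\mathbb P[0<\mu(h,X)\le t]\le Bt^\kappa$ for all $t>0$ and all $h\in\mathcal H$.

Let $\mathrm{MM}(\mathcal H)$ be the set of distributions that satisfy MM noise, have $h^*\in\mathcal H$, and have no ties, meaning $P(\gamma=0)=0$. Without ties, MM noise reads
$$P(h\ne h^*,\ \gamma\le t)\le r(t)\qquad\text{for all }h\in\mathcal H,\ t>0.\tag{1}$$
Tsybakov noise also excludes ties. Allowing ties would enlarge the family of distributions, so our lower bounds would still hold.

The *minimax excess error* is
$$R_n(\mathcal H)=\inf_{\hat f}\ \sup_{\mathcal D\in\mathrm{MM}(\mathcal H)}\mathbb E[\Delta\mathcal E(\hat f)].$$
The infimum is over all learners that receive $n$ independent examples. They may be randomized and may return classifiers outside $\mathcal H$.

**Packing numbers.** A finite measure $\nu$ on $\mathcal X$ defines the distance $\nu(h\ne g)$. A set of hypotheses is *$\rho$-separated* if its pairwise distances are at least $\rho$. Let $M(\nu,\rho)$ be the largest size of such a set. Every hypothesis is at distance less than $\rho$ from some member of a maximal $\rho$-separated set.

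**Standard tools.** We use the following results (Haussler 1995; Vershynin 2018; Tsybakov 2009).

- **(T1)** For a probability measure $P$ and $0<\rho\le1$, we have $M(P,\rho)\le e(d+1)(2e/\rho)^d$.
- **(T2)** For a family of sets of VC dimension at most $d$, the empirical measure $P_k$ of $k$ independent draws from $P$ satisfies $\mathbb E\sup_A|P_k(A)-P(A)|\le C_0\sqrt{d/k}$, with $C_0$ universal.
- **(T3)** Let $\sigma_i$ be independent uniform signs. For any $K$ vectors $v$ with $\sum_iv_i^2\le m$, we have $\mathbb E\max_v\sum_i\sigma_iv_i\le\sqrt{2m\log K}$.
- **(T4)** If $K\ge2$ laws have pairwise Kullback–Leibler (KL) divergences at most $I$, every test errs under one of them with probability at least $1-(I+\log2)/\log K$. For two laws with KL divergence at most $1/2$, this probability is at least $1/4$.

## 4 Radius Entropy

This section defines the parameter that governs learning under MM noise and proves the packing theorem on which the upper bound rests.

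### 4.1 Definition and comparison with Tsybakov noise

Given a center $h_0\in\mathcal H$ and a number $T\ge1$, write $S_h=\{h\ne h_0\}$ and
$$\operatorname{rad}(\nu)=\sup_{h\in\mathcal H}\nu(S_h),\qquad \|\nu\|=\max\{\operatorname{rad}(\nu),\ \nu(\mathcal X)/T\}.$$
The functional $\|\cdot\|$ is homogeneous and subadditive, and $\|\delta_x\|\le1$ for every point $x$.

**Definition 1.** The *radius entropy* and the *fractional cover number* of $\mathcal H$ are
$$\Lambda(T)=\max_{h_0,\ \|\nu\|\le1}\log M(\nu,1/4),\qquad \tau=\sup_{h_0,\ \operatorname{rad}(\nu)\le1}\nu(\mathrm{DIS}).$$

Both definitions require the *entire* class to lie in a ball of radius one. This distinguishes $\Lambda$ from local entropy, which discards the hypotheses outside a ball. The function $\Lambda$ is nondecreasing, and it is finite by (T1). Point masses show that $\tau\ge1$. The name of $\tau$ comes from the duality in the next proof.

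**Lemma 2 (Evenly spread hypotheses).** *Let $L$ be finite with $1\le L\le\tau$. There exist a center $h_0$, a finitely supported measure $\nu$ on $\mathrm{DIS}$ with $\operatorname{rad}(\nu)\le1$ and mass $q\in(L-1,L]$, and a finitely supported law $\pi$ on $\mathcal H$ such that*
$$\nu(S_g)=1\ \text{ for }g\in\operatorname{supp}\pi,\qquad \pi(\{g:x\in S_g\})=1/q\ \text{ for }x\in\operatorname{supp}\nu.$$

*Proof.* Choose $h_0$ and a measure $\nu_1$ on $\mathrm{DIS}$ with radius at most $1$ and mass greater than $L-1$. By (T2) and a slight rescaling, we may take $\nu_1$ finitely supported.

For finite $F\subseteq\mathrm{DIS}$, let $v(F)$ be the largest mass of a measure on $F$ with radius at most $1$. Every point of $\mathrm{DIS}$ lies in some $S_h$. Hence $v(\{x\})=1$, and deleting a point lowers $v$ by at most $1$. Start from the support of $\nu_1$ and delete points until $v(F)\le L$. Then $F$ is nonempty and $q=v(F)\in(L-1,L]$.

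Let $\nu$ attain $v(F)$. The dual linear program has one variable $w_g\ge0$ for each restriction of a hypothesis to $F$. It minimizes $\sum_gw_g$ subject to $\sum_{g:x\in S_g}w_g\ge1$ for all $x\in F$. Take an optimal $w$ and set $\pi=w/q$. The two claims are the complementary slackness conditions. ∎

**Lemma 3 (Size of the radius entropy).** *With $L=\min\{\tau,T\}$,*
$$\max\{\log2,\ d/8,\ \log(L/2)\}\le\Lambda(T)\le Cd\log(2L).$$

*Proof.* If $\|\nu\|\le1$, the restriction of $\nu$ to $\mathrm{DIS}$ has mass at most $L$. Normalizing it and applying (T1) gives the upper bound.

A point mass in $\mathrm{DIS}$ gives $\Lambda(T)\ge\log2$. Next, take the uniform probability on a shattered set of size $d$. By Hoeffding's inequality, a ball of radius $1/4$ contains at most a fraction $e^{-d/8}$ of the labelings. Thus $\Lambda(T)\ge d/8$.

For the last bound we may assume $L>4$. Take $\nu$ and $\pi$ from Lemma 2, so that $\|\nu\|\le1$. For $g,g'\in\operatorname{supp}\pi$,
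$$\nu(g\ne g')=2-2\nu(S_g\cap S_{g'}),\qquad \mathbb E_{g\sim\pi}[\nu(S_g\cap S_{g'})]=1/q.$$
By Markov's inequality, the hypotheses at distance less than $1/4$ from $g'$ have $\pi$-mass at most $8/(7q)$. A maximal $1/4$-separated subset of $\operatorname{supp}\pi$ therefore has at least $7q/8\ge L/2$ members. ∎

Mohri and Zhong separate the two noise conditions using a class with one hypothesis, for which $\mathrm{DIS}$ is empty. Since the Bayes label is known outside $\mathrm{DIS}$, the comparison that matters for learning takes place inside it.

**Theorem 4 (When MM noise is strictly weaker).** *If $\tau<\infty$, every $\mathcal D\in\mathrm{MM}(\mathcal H)$ satisfies*
$$P(\mathrm{DIS}\cap\{\gamma\le t\})\le\tau Bt^\kappa\qquad\text{for all }t>0.$$
*If $\tau=\infty$, some $\mathcal D\in\mathrm{MM}(\mathcal H)$ with $P(\mathrm{DIS})=1$ violates the Tsybakov condition for every constant and every positive exponent.*

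*Proof.* By (1), the restriction of $P$ to $\{\gamma\le t\}$ has radius at most $Bt^\kappa$ around $h^*$. This proves the first claim.

Now let $\tau=\infty$, fix $h^*\in\mathcal H$, and put $u_k=2^{-k^2}$ for $k\ge1$. The measures of Lemma 2 have arbitrarily large mass, atoms of mass at most $1$, and radius at most $2$ around $h^*$. Deleting previously used points and normalizing, we obtain probability measures $P_k$ with disjoint finite supports in $\mathrm{DIS}$ and $\sup_hP_k(h\ne h^*)\le u_k^\kappa$.

Set $P=\sum_k2^{-k}P_k$, and let $\mathbb E[Y\mid X=x]=u_kh^*(x)$ on the support of $P_k$. Then
$$P(h\ne h^*,\ \gamma\le t)\le\sum_{k:u_k\le t}2^{-k}u_k^\kappa\le t^\kappa,$$
so (1) holds. However, $P(\gamma\le u_k)\ge2^{-k}=u_k^{1/k}$ for every $k$. ∎

### 4.2 Key property

Fix $h_0$ and $T$, and write $\Lambda=\Lambda(T)$. We first show that sampling does not increase $\|\cdot\|$ by much. Sample points may equal a dummy symbol $\partial\notin\mathcal X$, which is not counted.

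**Lemma 5 (Radius of a sample).** *Let $X_1,\dots,X_N$ be i.i.d. in $\mathcal X\cup\{\partial\}$, and let $\hat\nu=\sum_{i:X_i\ne\partial}\delta_{X_i}$. Then*
$$\mathbb E\|\hat\nu\|\le8\|\mathbb E\hat\nu\|+32\Lambda.$$

*Proof.* Put $Z=\|\hat\nu\|$, $z=\mathbb EZ\le N$ and $\lambda=\|\mathbb E\hat\nu\|$. Since $Z\le\operatorname{rad}(\hat\nu)+\hat\nu(\mathcal X)/T$, symmetrization gives
$$z\le2\lambda+2\,\mathbb E\sup_h\sum_i\sigma_i1_{X_i\in S_h}.$$
Condition on a sample with $Z>0$ and apply Definition 1 to $\hat\nu/Z$. We obtain at most $e^\Lambda$ hypotheses such that every $h$ differs from one of them on fewer than $Z/4$ sample points. By (T3), the conditional expectation of the supremum is at most $Z/4+\sqrt{2Z\Lambda}$. This bound is trivial when $Z=0$. Therefore
$$z\le2\lambda+z/2+2\sqrt{2z\Lambda}\le2\lambda+3z/4+8\Lambda,$$
and rearranging proves the claim. ∎

**Theorem 6 (One scale controls all scales).** *Let $\|\nu\|\le1$ and $0<\rho\le1$. If $G\subseteq\mathcal H$ is $\rho$-separated and lies within distance $2\rho$ of some $g_0\in\mathcal H$, then*
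$$\log|G|\le C\Lambda\log(2/\rho).\tag{2}$$
*Consequently, for every integer $k\ge0$,*
$$\log M(\nu,2^{-k})\le C\Lambda(k+1)^2.\tag{3}$$

*Proof.* We draw a sample that preserves the distances within $G$, and then thin it until the whole class has small radius. The few members of $G$ that survive intact will form a packing at the scale of that radius.

The set $G$ is finite by (T1), and we may assume it is nonempty. Put $A_h=\{h\ne g_0\}$ and
$$C_1=\bigl(640(C_0+1)\bigr)^2,\qquad m=C_1\Lambda,\qquad b=m/\rho,\qquad p=\Lambda/b=\rho/C_1.$$

*Step 1: sampling.* Take an integer $N\ge bT$. Draw $X_1,\dots,X_N$ independently from $(b/N)\nu$, with the remaining mass on $\partial$. Their counting measure $\hat\nu$ has mean $b\nu$. Call $g\in G$ *good* if
$$\sup_{h\in\mathcal H}\bigl|\hat\nu(A_g\cap A_h)-b\nu(A_g\cap A_h)\bigr|\le m/20.$$

The number of points in $A_g$ is binomial with mean at most $2m$. Given this number, those points are independent draws from $\nu$ conditioned on $A_g$. By (T2), the binomial variance bound and $1\le d\le8\Lambda$, the supremum has expectation at most
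$$C_0\sqrt{2dm}+\sqrt{2m}\le4(C_0+1)m/\sqrt{C_1}=m/160.$$
Each $g$ is thus good with probability at least $7/8$. By Markov's inequality, at least half of $G$ is good with probability at least $3/4$.

*Step 2: thinning.* Let $W$ contain each index in $\{1,\dots,N\}$ independently with probability $p$. Let $\hat\nu_W$ be the counting measure of the retained points. Its mean is $\Lambda\nu$, so Lemma 5 gives $\mathbb E\|\hat\nu_W\|\le40\Lambda$. We can therefore fix a sample for which the set $G'$ of good hypotheses satisfies
$$|G'|\ge|G|/2\qquad\text{and}\qquad\mathbb E_W\|\hat\nu_W\|\le160\Lambda.$$

Let $I_g=\{i:X_i\in A_g\}$. For distinct $g,g'\in G'$, goodness gives $|I_g|\le2.05m$ and
$$|I_g\triangle I_{g'}|=|I_g|+|I_{g'}|-2|I_g\cap I_{g'}|\ge b\rho-4m/20=0.8m.$$

*Step 3: planting.* Let $V(W)$ be the number of $g\in G'$ with $I_g\subseteq W$. Its mean is
$$v=\sum_{g\in G'}p^{|I_g|}\ge\tfrac12|G|\,p^{2.05m}.$$
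Choose $g\in G'$ with probability $p^{|I_g|}/v$, independently of $W$, and set $W'=W\cup I_g$. For every index set $J$,
$$\mathbb P[W'=J]=\mathbb P[W=J]\,V(J)/v.$$
Hence $V(W')\ge v/4$ with probability at least $3/4$. Also, $\|\hat\nu_W\|\le640\Lambda\le m$ with probability at least $3/4$. In that event,
$$\|\hat\nu_{W'}\|\le\|\hat\nu_W\|+|I_g|\le3.2m.$$

Fix an outcome in both events and let $\nu'=\hat\nu_{W'}/(3.2m)$. Then $\|\nu'\|\le1$. The hypotheses counted by $V(W')$ have pairwise $\nu'$-distances at least $0.8/3.2=1/4$. Definition 1 now gives
$$e^\Lambda\ge v/4\ge\tfrac18|G|\,(\rho/C_1)^{2.05C_1\Lambda}.$$
Since $\Lambda\ge\log2$, this proves (2).

Taking $\rho=1$ and $g_0=h_0$ in (2) gives $\log M(\nu,1)\le C\Lambda$. For $k\ge1$, cover $\mathcal H$ by at most $M(\nu,2^{1-k})$ balls of radius $2^{1-k}$ and apply (2) in each. This yields
$$\log M(\nu,2^{-k})\le\log M(\nu,2^{1-k})+C\Lambda(k+1),$$
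and summing gives (3). ∎

Haussler's bound (T1) gives only $Cd\log(2T/\rho)$ in (2), and $d\log T$ can be much larger than $\Lambda(T)$. Theorem 6 also shows that replacing $1/4$ in Definition 1 by any smaller positive constant changes $\Lambda$ by at most a constant factor.

## 5 Minimax Bounds under MM Noise

Define the critical margin and the corresponding error by
$$t_n=\sup\bigl\{t\in(0,1]:\ nt^2r(t)\le\Lambda(1/r(t))\bigr\},\qquad \varepsilon_n=t_n\,r(t_n).\tag{4}$$
The left side of the inequality increases with $t$. The right side is nonincreasing and at least $\log2$. Thus $t_n>0$, and the inequality holds for $t<t_n$ and fails for $t>t_n$.

**Theorem 7 (Minimax rate of every class).** *For all $\mathcal H$ as in Section 3, $\alpha\in(0,1)$, $B\ge1$ and $n\ge1$,*
$$\frac{8^{-1/(1-\alpha)}}{32}\,\varepsilon_n\ \le\ R_n(\mathcal H)\ \le\ \frac{C}{(1-\alpha)^2}\,\varepsilon_n.$$
*Every empirical risk minimizer over $\mathcal H$ satisfies the upper bound.*

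### 5.1 Lower bound

**Lemma 8 (Hard distributions).** *Suppose $\operatorname{rad}(\nu)\le1$, $0<u\le1/2$, $0<a\le r(u)/2$ and $a\nu(\mathcal X)\le1$. Fix $x_0\in\mathcal X$ and let*
$$P=a\nu+(1-a\nu(\mathcal X))\delta_{x_0}.$$
*For $g\in\mathcal H$, let $\mathcal D_g$ have marginal $P$, with $\mathbb E[Y\mid X=x]$ equal to $g(x)$ at $x_0$ and to $ug(x)$ elsewhere. Then:*

1. *$\mathcal D_g\in\mathrm{MM}(\mathcal H)$, and every classifier $f$ has $\Delta\mathcal E(f)\ge uP(f\ne g)$ under $\mathcal D_g$.*
2. *If $g(x_0)=g'(x_0)$, then $P(g\ne g')=a\nu(g\ne g')\le2a$. Moreover, the two label laws at any $x$ have KL divergence at most $4u^21_{g(x)\ne g'(x)}$.*

*Proof.* Any two hypotheses have $\nu$-distance at most $2$. The left side of (1) is therefore zero for $t<u$ and at most $2a\le r(t)$ for $u\le t<1$. For $t\ge1$ we have $r(t)=1$. The bound on the excess error follows from $\gamma\ge u$. In the second claim, $x_0$ is not a point of disagreement, and each point of disagreement has divergence $u\log\frac{1+u}{1-u}\le4u^2$. ∎

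*Proof of the lower bound in Theorem 7.* Fix $t<t_n$, and put $\Lambda=\Lambda(1/r(t))$, $u=t/8$ and $a=r(u)/2$. Lemma 8 applies to every $\nu$ with radius at most $1$ and mass at most $1/r(t)$. For $g,g'$ that agree at $x_0$, it gives
$$\mathrm{KL}(\mathcal D_g^n\,\|\,\mathcal D_{g'}^n)\le8nau^2\le nt^2r(t)/16\le\Lambda/16.$$

Suppose first that $e^\Lambda\ge16$. Take a measure $\nu$ and a packing that attain $\Lambda$, and take any $x_0$. At least half of the packing agrees at $x_0$. Call this part $G$, so that $\log|G|\ge3\Lambda/4$.

Given a learner $\hat f$, consider the test that returns the member of $G$ nearest to $\hat f$ under $P$. By (T4), it errs under some $\mathcal D_g$ with probability at least
$$1-\frac{\Lambda/16+\Lambda/4}{3\Lambda/4}>\frac12.$$
An error implies $P(\hat f\ne g)\ge a/8$. Thus $\mathbb E[\Delta\mathcal E(\hat f)]\ge ua/16$.

Now suppose that $e^\Lambda<16$. Since $|\mathcal H|\ge3$, two hypotheses agree at some point $x_0$ and differ at some point $x_1$. Take $\nu=\delta_{x_1}$. Their $P$-distance is $a$, and the divergence above is less than $1/2$. The two-point part of (T4) gives expected excess error at least $ua/8$.

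In both cases,
$$R_n(\mathcal H)\ge ur(u)/32\ge8^{-1-\kappa}\,t\,r(t)/32.$$
Let $t\uparrow t_n$ and use $1+\kappa=1/(1-\alpha)$. ∎

### 5.2 Upper bound

**Lemma 9 (Offset process).** *Let $\hat\nu$ be the counting measure of $x_1,\dots,x_N$, and put $m=\|\hat\nu\|$ and $\Lambda=\Lambda(T)$. For numbers $|a_i|\le3$, let $U(h)=\sum_i\sigma_ia_i1_{x_i\in S_h}$. Then $\mathbb E\sup_hU(h)\le C\sqrt{m\Lambda}$. For every $\theta>0$ and integer $k\ge0$,*
$$\mathbb E\sup_h\bigl[U(h)-\theta\hat\nu(S_h)\bigr]\le C\Bigl(\frac{(k+1)^2\Lambda}{\theta}+\theta m2^{-k}\Bigr).$$

*Proof.* We may assume $m>0$. Let $G_l$ be a maximal $2^{-l}$-separated set for $\hat\nu/m$, and let $g_l(h)$ be its nearest member to $h$. By (3), $\log|G_l|\le C\Lambda(l+1)^2$.

For large $l$, every $h$ agrees with $g_l(h)$ on the sample. Each increment $U(g_{l+1}(h))-U(g_l(h))$ has at most $2m2^{-l}$ nonzero terms, and there are at most $|G_l||G_{l+1}|$ such increments. By (T3),
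$$\mathbb E\sup_h\bigl[U(h)-U(g_k(h))\bigr]\le C\sum_{l\ge k}(l+1)\sqrt{\Lambda m2^{-l}}\le C(k+1)\sqrt{\Lambda m2^{-k}}.\tag{5}$$
Taking $k=0$ and applying (T3) to $G_0$ proves the first claim.

For the second, let $\lambda=2\theta/9$. Every $g$ satisfies
$$\mathbb E\,e^{\lambda(U(g)-\theta\hat\nu(S_g))}\le e^{(9\lambda^2/2-\lambda\theta)\hat\nu(S_g)}=1.$$
The expected maximum of $U(g)-\theta\hat\nu(S_g)$ over $G_k$ is therefore at most $\lambda^{-1}\log|G_k|$. Replacing $h$ by $g_k(h)$ changes the term $\theta\hat\nu(S_h)$ by at most $\theta m2^{-k}$. Add these two bounds to (5) and apply the arithmetic–geometric mean inequality. ∎

*Proof of the upper bound in Theorem 7.* If $t_n=1$, then $\varepsilon_n=1$ and the bound is trivial. Otherwise, fix $t\in(t_n,1]$ and $\mathcal D\in\mathrm{MM}(\mathcal H)$. Use the center $h_0=h^*$, and put $r=r(t)$, $T=1/r$ and $\Lambda=\Lambda(T)$. By (4),
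$$\Lambda<nt^2r.\tag{6}$$

*Step 1: dividing by margin.* Let $\mathcal X_0=\{\gamma\le t\}$ and $\theta_0=0$. For each $j\ge1$ with $2^{j-1}t<1$, let
$$\mathcal X_j=\{2^{j-1}t<\gamma\le2^jt\},\qquad\theta_j=2^{j-2}t.$$
The difference between the losses of $h$ and $h^*$ is $\sum_jf_{h,j}$, where
$$f_{h,j}(x,y)=y\,h^*(x)\,1_{x\in S_h\cap\mathcal X_j}.$$
Write $\mathcal Df$ and $\mathcal D_nf$ for the true and empirical means of $f$. An empirical risk minimizer $\hat h$ has $\sum_j\mathcal D_nf_{\hat h,j}\le0$. Hence
$$\mathbb E[\Delta\mathcal E(\hat h)]\le\sum_je_j,\qquad e_j=\mathbb E\sup_h(\mathcal D-2\mathcal D_n)f_{h,j}.$$

*Step 2: symmetrization.* For $f=f_{h,j}$ we have $\mathcal Df\ge2\theta_j\mathcal D|f|$, which gives
$$(\mathcal D-2\mathcal D_n)f\le(\mathcal D-\mathcal D_n)(2f-\theta_j|f|)-\theta_j(\mathcal D+\mathcal D_n)|f|.$$
By Jensen's inequality, we may replace $\mathcal D$ on the right by the empirical measure of an independent sample. Swapping corresponding examples at random leaves the last term unchanged. Splitting the supremum between the two samples then gives
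$$e_j\le\frac2n\,\mathbb E\sup_h\sum_{i:X_i\in S_h\cap\mathcal X_j}(\sigma_ia_i-\theta_j),\qquad a_i=2Y_ih^*(X_i)-\theta_j.$$
Since $|a_i|\le3$, Lemma 9 applies conditionally on the sample.

*Step 3: summing over the regions.* Let $\hat\nu_j$ count the sample points in $\mathcal X_j$. By (1), $\mathbb E\hat\nu_j$ has radius at most $n\,r(2^jt)\le n2^{j\kappa}r$. Its mass divided by $T$ is at most $nr$. Lemma 5 and (6) yield
$$\mathbb E\|\hat\nu_j\|\le40\,n2^{j\kappa}r.$$

The first part of Lemma 9 gives $e_0\le C\sqrt{r\Lambda/n}\le Ctr$. For $j\ge1$, use the second part with $k=\lceil j(\kappa+2)\rceil$:
$$e_j\le\frac Cn\Bigl(\frac{(k+1)^2nt^2r}{2^jt}+2^jt\cdot n2^{j\kappa}r\cdot2^{-k}\Bigr)\le C(1+\kappa)^2j^22^{-j}\,tr.$$
The sum over $j$ is at most $C(1+\kappa)^2\,t\,r(t)$. Let $t\downarrow t_n$. ∎

### 5.3 The dichotomy

From now on, $\lesssim$, $\gtrsim$ and $\asymp$ hide factors that depend only on $\alpha$ and $B$. The notation $\Theta$, $O$ and $\Omega$ refers to a fixed class.

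**Corollary 10.** *For $n\ge d$ and $L_n=\log(2\min\{\tau,n/d\})$,*
$$\Bigl(\frac{d+L_n}{n}\Bigr)^{\frac1{2-\alpha}}\lesssim R_n(\mathcal H)\lesssim\Bigl(\frac{dL_n}{n}\Bigr)^{\frac1{2-\alpha}}.$$
*In particular, each class satisfies exactly one of the following.*

1. *$\tau<\infty$, MM noise implies Tsybakov noise on $\mathrm{DIS}$, and $R_n(\mathcal H)=\Theta(n^{-1/(2-\alpha)})$.*
2. *$\tau=\infty$, this implication fails, and $R_n(\mathcal H)=\Theta((\log n/n)^{1/(2-\alpha)})$.*

*Proof.* On $(0,1]$ we have $t^\kappa\le r(t)\le Bt^\kappa$. Theorem 7 therefore gives
$$R_n(\mathcal H)\asymp t_n^{1+\kappa}=(t_n^{2+\kappa})^{1/(2-\alpha)}.$$
We claim that there are positive constants $c_-\le1\le c_+$, depending only on $\alpha$ and $B$, such that
$$\Lambda(T_-)\lesssim nt_n^{2+\kappa}\lesssim\Lambda(T_+),\tag{7}$$
where $T_-=\max\{1,c_-(n/d)^{\kappa/(4+2\kappa)}\}$ and $T_+=c_+n/d$.

Since $\Lambda\ge d/8$, we have $t_n\gtrsim(d/n)^{1/(2+\kappa)}$. Hence $1/r(t_n/2)\le T_+$ for a suitable $c_+$. The inequality in (4) holds at $t_n/2$, which gives the right side of (7).

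By Lemma 3, $\Lambda(T_+)\lesssim d\log(2n/d)\lesssim\sqrt{dn}$. Thus $t_n\lesssim(d/n)^{1/(4+2\kappa)}$. If $t_n\le1/2$, then $1/r(2t_n)\ge T_-$ for a suitable $c_-$. The inequality in (4) fails at $2t_n$, which gives the left side of (7). If $t_n>1/2$, the left side follows from $\Lambda(T_-)\lesssim n$.

Now insert Lemma 3 into (7) and apply Theorem 4. ∎

Thus no class gets both a weaker assumption on its disagreement region and the Tsybakov rate.

### 5.4 Active learning

An active learner sees an unlimited unlabeled sample and adaptively requests at most $n$ labels. Under Tsybakov noise with $h^*\in\mathcal H$, every VC class can be learned to excess error $\epsilon$, at fixed confidence, with
$$O\bigl(\epsilon^{-\max\{1,\,2-2\alpha\}}\operatorname{polylog}(1/\epsilon)\bigr)$$
labels (Hanneke and Yang 2015, Section 5). This exponent is smaller than the passive exponent $2-\alpha$. If $\tau<\infty$, the same bound holds under MM noise by Theorem 4: replace labels and predictions outside $\mathrm{DIS}$ by the common value of the hypotheses. For every other class, the polynomial saving disappears.

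**Theorem 11.** *Suppose $\tau=\infty$ and $n$ is sufficiently large in terms of $\alpha$. For every active learner with $n$ label requests, there is $\mathcal D\in\mathrm{MM}(\mathcal H)$ under which, with probability at least $1/4$,*
$$\Delta\mathcal E(\hat f)\ge\tfrac14(32n)^{-1/(2-\alpha)}.$$

*Proof.* Put $u=(32n)^{-1/(2+\kappa)}$ and $L=u^{-\kappa}$, with $n$ large enough that $u\le1/2$ and $L\ge4$. Take $h_0,\nu,q,\pi$ from Lemma 2. Choose $x_0\in\operatorname{supp}\nu$ and use Lemma 8 with $a=u^\kappa/2$.

Condition $\pi$ on $g(x_0)=h_0(x_0)$. Under the conditioned law, each point of $\operatorname{supp}P$ lies in $S_g$ with probability at most $1/(q-1)\le4u^\kappa$.

Run the learner under $\mathcal D_{h_0}$. By averaging, there is a $g$ in the support of the conditioned law such that the expected number of requests in $S_g$ is at most $4nu^\kappa$. The unlabeled data have the same law under $\mathcal D_{h_0}$ and $\mathcal D_g$. By the chain rule, the KL divergence between the learner's observations under these two distributions is at most
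$$4u^2\cdot4nu^\kappa=1/2.$$

We have $P(g\ne h_0)=a$. By (T4), under one of the two distributions, $\hat f$ is at distance at least $a/2$ from the Bayes classifier with probability at least $1/4$. Its excess error is then at least $ua/2=u^{1+\kappa}/4$. ∎

At $\alpha=1/2$, for example, Tsybakov noise allows about $1/\epsilon$ labels. MM noise requires $\Omega(1/\epsilon^2)$ labels for every class with $\tau=\infty$.

## 6 Applications

**Surrogate losses.** Consider a family $\mathcal F$ of scoring functions whose signs form $\mathcal H$, and a surrogate loss $\ell$. Let $\mathrm{Reg}_\ell(f)$ be the expected conditional regret relative to $\mathcal F$, that is, the surrogate estimation error plus the minimizability gap. Suppose that, for some $s\ge1$, the zero-one conditional regret is always at most the surrogate conditional regret raised to the power $1/s$. The bound of Mohri and Zhong (2025) states that, on $\mathrm{MM}(\mathcal H)$,
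$$\Delta\mathcal E(f)^{\,s-\alpha(s-1)}\le c^{\,s-1}\,\mathrm{Reg}_\ell(f),\qquad c=B^{1-\alpha}/\alpha^\alpha.$$
By Jensen's inequality, every learner with values in $\mathcal F$ satisfies
$$\sup_{\mathcal D\in\mathrm{MM}(\mathcal H)}\mathbb E[\mathrm{Reg}_\ell(\hat f)]\ge c^{\,1-s}R_n(\mathcal H)^{\,s-\alpha(s-1)}.$$
For $s=2$ and $\tau=\infty$, the right side is $\Omega(\log n/n)$. The cost of the weaker assumption thus appears in the surrogate term of the $\mathcal H$-consistency bound, and no choice of loss or algorithm removes it.

**Examples.** Table 1 lists five classes. Sets are identified with their indicators, and the weights $w\in\mathbb Q^2$ act on $\mathcal X=\mathbb R^2$.

| Hypothesis set | $\tau$ | Order of $\Lambda(T)$ | Order of $R_n(\mathcal H)^{2-\alpha}$ |
|---|---|---|---|
| (a) Any class containing a pair $h,-h$ | $\le2$ | $d$ | $d/n$ |
| (b) Subsets of $\mathbb N$ of size at most $d$ | $\infty$ | $d\log(2T)$ | $d\log(2n/d)/n$ |
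| (c) Subsets of $\{1,\dots,d\}$ and singletons of $\mathbb N$ | $\infty$ | $d+\log T$ | $(d+\log n)/n$ |
| (d) $\operatorname{sign}(1+\langle w,x\rangle)$ with $\lVert w\rVert_1\le1$ | $\le8$ | $1$ | $1/n$ |
| (e) $\operatorname{sign}(1+\langle w,x\rangle)$ with $\lVert w\rVert_2\le1$ | $\infty$ | $\log(2T)$ | $\log(2n)/n$ |

*Table 1: Minimax rates under MM noise for $n\ge d$.*

The last column follows from (7). The other entries follow from Lemma 3 and these observations.

(a) If $\operatorname{rad}(\nu)\le1$, then $\nu(\mathcal X)=\nu(h\ne-h)\le2$.

(b) Let $q=\lfloor T\rfloor$. Give mass $1/d$ to each of $dq$ points, arranged in $d$ groups of size $q$. This measure has mass $q$ and radius $1$ around the empty set. Consider the $q^d$ sets with one point in each group. A greedy choice yields at least $q^{3d/4}2^{-d}$ of them that pairwise differ in at least $d/4$ groups, and these are $1/2$-separated. Together with $\Lambda\ge d/8$, this gives $\Lambda(T)\gtrsim d\log(2T)$.

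(c) Counting measures on finite sets outside $\{1,\dots,d\}$ show that $\tau=\infty$. If $\nu(\mathcal X)\le T$, at most $8T$ singletons have mass at least $1/8$. A $1/4$-separated set contains at most one lighter singleton. Thus $M(\nu,1/4)\le2^d+8T+1$.

(d) Each point of $\mathrm{DIS}$ is labeled $-1$ by one of the four vertices of the $\ell_1$ ball. If $\operatorname{rad}(\nu)\le1$, each of these four classifiers is within distance $2$ of the classifier $w=0$.

(e) For $N\ge3$, place $N$ equally spaced points on a circle about the origin with radius strictly between $1$ and $1/\cos(\pi/N)$. Each point lies in $\mathrm{DIS}$, and no hypothesis labels two of them $-1$. Hence $\tau\ge N$.

**Structural properties.** *(i) Dependence on the class.* Classes (b) and (c) have the same VC dimension, and both have infinite star number and infinite $\tau$. The ratio of their rates is unbounded as $d$ and $n$ grow. These three parameters therefore cannot replace $\Lambda$ in Theorem 7.

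*(ii) Failure of monotonicity.* Adding the constant classifier $+1$ to class (b) puts it in case (a). A single extra hypothesis thus lowers the minimax rate, because (1) must now hold for that hypothesis as well.

*(iii) Sharpness of the packing theorem.* This enlarged class has $\Lambda\asymp d$. Divide the measure in (b) by $q$. The packing constructed there then meets the assumptions of Theorem 6 with $\rho=1/(2q)$, and its entropy has order $d\log(1/\rho)$ for large $q$. The logarithm in (2) is therefore necessary.

## 7 Conclusion

We determined the minimax excess error under MM noise for every nontrivial binary VC class, when the Bayes classifier belongs to the class and there are no ties. Whenever MM noise is strictly weaker than Tsybakov noise on the disagreement region, it costs a logarithmic factor in passive learning and a polynomial factor in active learning. A corresponding characterization for multi-class problems remains open. There the model margin depends on the predicted label, so dividing the input space by margin is no longer enough.
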